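# Superlinear Convergence of a Feasible Gradient Projection Algorithm beyond Semismoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an explicit feasible descent algorithm for inequality constrained problems with $C^1$ data and linearly independent active constraint gradients. It uses only function values and gradients, and its cluster points are KKT points. Suppose that quadratic growth holds at a cluster point and that the gradients are calm there; strict complementarity is not assumed. The first version evaluates gradients once per iteration. It converges Q-superlinearly if the gradient of the Lagrangian is semidifferentiable at that point, with a semiderivative that is strictly monotone along the tangent space of the active constraints. For $C^2$ data this condition is automatic. The second version evaluates gradients at most $n+2$ times per iteration. In place of that condition it needs only an asymptotic Euler identity for the Lagrangian, which is weaker than semismoothness of its gradient. On unconstrained strongly convex problems with Lipschitz gradient that satisfy this identity, no deterministic first-order method can guarantee a superlinear reduction of the error with fewer evaluations than the second version uses.

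*Mathematics subject classification:* 90C30, 65K05, 49J52.

*Key words:* Constrained optimization, Gradient projection, Conjugate directions, Semidifferentiability, Superlinear convergence.

## 1. Introduction

We study the problem

$$\min\{f(x):\ g_j(x)\le 0,\ j\in I,\ x\in R^n\},\qquad I=\{1,\dots,m\},\tag{1}$$

in which $f$ and the $g_j$ are continuously differentiable.

Wang, Zhang and Xu [21] proposed a feasible projection method for (1) with explicit directions and one gradient evaluation per iteration. Their main theorem asserts superlinear convergence without strict complementarity. It assumes $C^2$ data, linear independence of the constraint gradients and the strong second-order sufficient condition. It also assumes that the quasi-Newton matrices are bounded, are uniformly positive definite and satisfy a Dennis–Moré condition. Related QP-free methods [2, 20, 23] are likewise analyzed for $C^2$ data. So is stabilized SQP, which dispenses with linear independence; see [22].

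For less smooth data, the best results we know rest on semismoothness. A Lipschitz map $F$ with Clarke Jacobian $\partial F$ is semismooth at $x^*$ if it is directionally differentiable there and

$$\sup_{V\in\partial F(x^*+h)}\|F(x^*+h)-F(x^*)-Vh\|=o(\|h\|).\tag{2}$$

Problems with semismooth gradients are treated by SQP methods in [11, 17]. Facchinei and Lazzari [6] give local feasible QP-free methods for objectives with semismooth gradient, without strict complementarity. The Newton methods of [7, 13] rely on conditions of type (2). All these methods use generalized derivatives, or matrices assumed to approximate them. Secant methods for semismooth equations are known to be superlinear in one variable and for certain composite structures [16]. The superlinear results for quasi-Newton methods in [10] need further conditions on the map or on the matrices.

We show that neither semismoothness nor any kind of Hessian is needed. Assume linear independence, and assume quadratic growth and calm gradients at a cluster point $x^*$. Let $\ell$ be the Lagrangian at the optimal multiplier. Our algorithm has two versions.

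* Version I uses one gradient evaluation and one projection matrix per iteration, as in [21]. It is Q-superlinear if $\nabla\ell$ is semidifferentiable at the single point $x^*$ and the semiderivative is strictly monotone along the active tangent space (Theorem 2). This covers every problem admitted in [21], with no hypothesis on matrices.
* Version II uses at most $n+2$ gradient evaluations per iteration. It is Q-superlinear if
$$\Delta(x):=\nabla\ell(x)^T(x-x^*)-2\big(\ell(x)-\ell(x^*)\big)\tag{3}$$
is $o(\|x-x^*\|^2)$, and Q-quadratic if it is $O(\|x-x^*\|^3)$ (Theorem 3). Either half of the definition of semismoothness of $\nabla\ell$ implies the first condition by itself.

To our knowledge, both results are new even for unconstrained problems. Linear independence is retained throughout. The results are asymptotic, and we report no numerical experiments.

Several ingredients are known. The multiplier function is of the Glad–Polak type [8], and the safeguarding direction follows the two-stage idea of [9]. The working set comes from [5] and the inward correction from [15]. Version II uses Euler's identity as a linear equation for the minimizer, an idea of Jacobson and Oksman [12]; a degree-one analogue for sharp minima appears in [1]. Its conjugate directions are chosen as in Zoutendijk [24].

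We use no result of [21]. Its full step satisfies the linearized working constraints as equations, so a nonzero full step is infeasible whenever one of these constraints is strictly convex. Lemma 10 of [21] does not address this, and it is the reason for the correction used below.

Section 2 states the algorithm, and Section 3 proves global convergence. Section 4 establishes the rates. Section 5 gives an example and shows that the assumptions of the two versions cannot simply be dropped.

## 2. Algorithm

Let $X$ be the feasible set and $I_0(x)=\{j:g_j(x)=0\}$. Norms are Euclidean unless marked otherwise, $E$ is the identity matrix, and $\mathbf 1=(1,\dots,1)^T$. A gradient evaluation means computing $\nabla f$ and all $\nabla g_j$ at one point. The following assumptions hold throughout.

**A1.** *The functions $f$ and $g_j$, $j\in I$, are continuously differentiable.*

**A2.** *For each $x\in X$, the vectors $\nabla g_j(x)$, $j\in I_0(x)$, are linearly independent.*

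For $x\in X$ put $N=(\nabla g_j(x),\ j\in I)$, $D=\mathrm{diag}(-g_j(x))$ and $M=N^TN+D$. If $y^TMy=0$, then $y$ is supported on $I_0(x)$ and $Ny=0$. Hence $M$ is positive definite by A2. Define

$$B=M^{-1}N^T,\qquad \lambda(x)=-B\nabla f(x),\qquad \rho(x)=(E-NB)\nabla f(x)=\nabla f(x)+N\lambda(x).$$

With componentwise minima and $\lambda^-=\min(\lambda,0)$, define

$$\epsilon(x)=\|\rho\|+\|\min(\lambda,-g)\|,\qquad \pi(x)=\|\rho\|^2+\lambda^TD\lambda+\|\lambda^-\|^2,$$

$$d(x)=-\rho+B^TU,\qquad U=\lambda^--\frac{\pi}{2(1+\|\lambda\|_1)}\mathbf 1 .$$

All these functions are continuous on $X$.

**Lemma 1.** *Let $x\in X$.*

*(i) Each of the conditions $\epsilon(x)=0$ and $\pi(x)=0$ holds if and only if $x$ is a KKT point. In that case $\lambda(x)$ is its multiplier and $d(x)=0$.*

*(ii) If $x$ is not a KKT point, then $\nabla f(x)^Td(x)\le-\pi(x)/2<0$, and $\nabla g_j(x)^Td(x)<0$ for $j\in I_0(x)$.*

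*Proof.* (i) Either condition says that $(x,\lambda(x))$ is a KKT pair, and then $d(x)=0$. Conversely, a KKT multiplier $\bar\lambda$ satisfies $D\bar\lambda=0$. Thus $M\bar\lambda=-N^T\nabla f$, and $\bar\lambda=\lambda(x)$.

(ii) Since $N^T\rho=-D\lambda$, we have $\nabla f^T\rho=\|\rho\|^2+\lambda^TD\lambda$. Therefore
$$\nabla f^Td=-\|\rho\|^2-\lambda^TD\lambda-\lambda^TU\le-\pi/2.$$
Moreover,
$$N^TB^T=E-DM^{-1}.\tag{4}$$
So $N^Td=U+D(\lambda-M^{-1}U)$, whose $j$th component is $U_j<0$ for $j\in I_0(x)$. ∎

At an iterate $x_k$ write $\epsilon_k=\epsilon(x_k)$ and $B_k=B(x_k)$, and set

$$J_k=\{j:g_j(x_k)\ge-\sqrt{\epsilon_k}\},\qquad T_k=\{u:\nabla g_j(x_k)^Tu=0,\ j\in J_k\},\qquad p_k=\dim T_k,$$

$$r_k(z)=\nabla f(z)+\sum_{j\in J_k}\lambda_j(z)\nabla g_j(z)\qquad(z\in X).$$

Let $G_k(z)\in R^m$ have components $g_j(z)+\epsilon_k^3$ for $j\in J_k$, and $0$ otherwise. The *correction* $\mathcal C_k(w)$ is obtained from $w$ by applying the map $z\mapsto z-B_k^TG_k(z)$ three times. It requires no new gradients.

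**Algorithm.** All free choices are made by a fixed rule.

**Step 0.** Choose $x_0\in X$ and one of the versions I and II. Set $\mu=1$ and $k=0$.

**Step 1.** Compute $\epsilon_k$. If $\epsilon_k=0$, stop.

**Step 2 (version I).** Store $x_k$, $\epsilon_k$ and $v_k=(r_k(x_k),G_k(x_k))/\epsilon_k$. If no $i<k$ has $\epsilon_i\ge2\epsilon_k$, go to Step 4. Otherwise let $i=i(k)$ minimize $\|v_i-v_k\|+\epsilon_i$ among these indices, and set
$$\hat x_k=\frac{\epsilon_ix_k-\epsilon_kx_i}{\epsilon_i-\epsilon_k}.\tag{5}$$

**Step 2 (version II).** If $\mu^2\epsilon_k>1$, go to Step 4. Set $z_0=\mathcal C_k(x_k)$, and go to Step 4 if $z_0\notin X$. For $i=1,\dots,p_k$:

(a) Choose a unit vector $u_i\in T_k$ orthogonal to $y_1,\dots,y_{i-1}$. Set $z_i=\mathcal C_k(z_0+\mu\epsilon_ku_i)$, and go to Step 4 if $z_i\notin X$.

(b) Set $y_i=r_k(z_i)-r_k(z_0)$. If $u_i^Ty_i<2\epsilon_k$, double $\mu$ and go to Step 4.

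Then set $\hat x_k=z_0+\sum_j\alpha_ju_j$, where $\alpha$ solves the triangular system
$$\sum_{j\le i}(y_i^Tu_j)\alpha_j=r_k(z_i)^T(z_i-z_0)-2\big(f(z_i)-f(z_0)\big),\qquad i=1,\dots,p_k.\tag{6}$$

**Step 3.** Let $\bar x_k=\mathcal C_k(\hat x_k)$. If
$$\bar x_k\in X,\qquad f(\bar x_k)\le f(x_k)-\epsilon_k^3-\|\bar x_k-x_k\|^3,\tag{7}$$
set $x_{k+1}=\bar x_k$ and go to Step 5.

**Step 4.** Set $x_{k+1}=x_k+t_kd(x_k)$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$$x_k+td(x_k)\in X,\qquad f(x_k+td(x_k))\le f(x_k)-t\pi(x_k)/4.\tag{8}$$

**Step 5.** Increase $k$ by one and return to Step 1.

Formula (5) is the scalar secant step for $\epsilon$ on the line through $x_i$ and $x_k$. The index $i(k)$ is chosen so that these two points lie nearly on one ray from the solution. Version I evaluates gradients only at the iterates and factors only $M(x_k)$, but it stores $O(k(n+m))$ numbers. Both versions evaluate $f$ only at feasible points.

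## 3. Convergence

This section uses only A1 and A2.

**Lemma 2.** *Suppose $\tilde x\in X$ is not a KKT point. There is $\bar t\in(0,1]$ such that (8) holds for all $t\in[0,\bar t]$ whenever $x_k\in X$ is sufficiently close to $\tilde x$.*

*Proof.* By Lemma 1 and continuity, there is $\bar t$ such that, for $x\in X$ near $\tilde x$ and $t\in[0,\bar t]$,
$$\nabla f(x+td(x))^Td(x)\le-\pi(x)/4,\qquad \nabla g_j(x+td(x))^Td(x)<0\quad(j\in I_0(\tilde x)),$$
and $g_j(x+td(x))<0$ for $j\notin I_0(\tilde x)$. Integrating the displayed inequalities in $t$ gives (8). ∎

In particular, Step 4 is well defined.

**Theorem 1.** *Under A1 and A2, each version either stops at a KKT point or generates an infinite feasible sequence along which $f$ decreases strictly. Every cluster point of that sequence is a KKT point.*

*Proof.* Only the last claim remains to be proved. Let a subsequence converge to a point $\tilde x$ that is not a KKT point. By monotonicity, $f(x_k)\to f(\tilde x)$. At all late indices of the subsequence, (7) and Lemma 2 give
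$$f(x_k)-f(x_{k+1})\ge\min\{\epsilon_k^3,\ \bar t\,\pi(x_k)/8\}.$$
The right side has a positive limit along the subsequence, a contradiction. ∎

## 4. The Rate of Convergence

Let the sequence be infinite, and let $x^*$ be a cluster point with multiplier $\lambda^*$. Put

$$\ell=f+\sum_j\lambda_j^*g_j,\quad J=I_0(x^*),\quad A=(\nabla g_j(x^*),\ j\in J),\quad T=\ker A^T,\quad p=\dim T.$$

Write $f^*=f(x^*)=\ell(x^*)$ and $e_k=\|x_k-x^*\|$. Note that $\nabla\ell(x^*)=0$. We use the following local assumptions.

**A3** (calmness). *The differences $\nabla f(x)-\nabla f(x^*)$ and $\nabla g_j(x)-\nabla g_j(x^*)$, $j\in I$, are $O(\|x-x^*\|)$.*

**A4** (quadratic growth). *There is $c>0$ with $f(x)\ge f^*+c\|x-x^*\|^2$ for all $x\in X$ near $x^*$.*

**A5** (Euler identity). *With $\Delta$ as in (3),*
$$\omega(t):=\sup\{|\Delta(x)|/\|x-x^*\|^2:\ x\in X,\ 0<\|x-x^*\|\le t\}\to0\qquad(t\downarrow0).$$

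For version I we replace A5 by a stronger assumption.

**A6** (semidifferentiability and monotonicity). *There is a continuous map $\Phi$, with $\Phi(th)=t\Phi(h)$ for $t\ge0$, such that $\nabla\ell(x^*+h)=\Phi(h)+o(\|h\|)$ and*
$$(\Phi(h)-\Phi(h'))^T(h-h')>0\qquad\text{whenever }0\ne h-h'\in T.\tag{9}$$

The next lemma relates these assumptions to the usual ones.

**Lemma 3.** *(i) The expansion in A6 implies A5.*

*(ii) If $\nabla\ell$ is differentiable at $x^*$, then A4 implies A6.*

*(iii) If $\nabla\ell$ is Lipschitz near $x^*$ and directionally differentiable at $x^*$, the expansion in A6 holds. If in addition all matrices in $\partial(\nabla\ell)(x^*)$ are positive definite on $T$, then (9) holds.*

*(iv) If $F=\nabla\ell$ is Lipschitz near $x^*$ and satisfies (2), then A5 holds. If (2) holds with $O(\|h\|^2)$ on the right, then $\omega(t)=O(t)$.*

*Proof.* (i) Integration along a ray gives
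$$\ell(x^*+h)-f^*=\tfrac12\Phi(h)^Th+o(\|h\|^2),\tag{10}$$
and hence $\Delta(x^*+h)=o(\|h\|^2)$.

(ii) Here $\Phi$ is linear. For $u\in T$, A2 provides a feasible curve $x^*+tu+o(t)$ on which $g_J=0$, so that $f=\ell$ along it. Then A4 and (10) give $\Phi(u)^Tu\ge2c\|u\|^2$.

(iii) For Lipschitz maps in finite dimensions, directional differentiability at a point is equivalent to such an expansion [18]. Next, $\partial F$ is upper semicontinuous with compact convex values, and $F(y)-F(x)\in\mathrm{co}\,\partial F([x,y])(y-x)$ [3, §2.6]. Apply this to $x^*+th$ and $x^*+th'$, and let $t\downarrow0$. We obtain $\Phi(h)-\Phi(h')=V(h-h')$ with $V\in\partial(\nabla\ell)(x^*)$, which gives (9).

(iv) For a unit vector $u$, let $\phi(t)=\ell(x^*+tu)-f^*$. Then $\phi'$ is Lipschitz. By the facts just quoted, for almost every $t$ there is $V\in\partial F(x^*+tu)$ with $\phi''(t)=u^TVu$. Thus
$$\frac{d}{dt}\Delta(x^*+tu)=t\phi''(t)-\phi'(t)=u^T\big(V(tu)-F(x^*+tu)\big).$$
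This is $o(t)$, or $O(t^2)$ respectively, uniformly in $u$. Integration completes the proof. ∎

In Lemmas 4–9 we assume A3–A5. We often use the following consequence of A3. If $z$ and $z'$ are within $O(s)$ of $x^*$, then

$$\nabla g_j(z')^T(z-x^*)=g_j(z)+O(s^2),\qquad j\in J.\tag{11}$$

**Lemma 4.** *For $x\in X\setminus\{x^*\}$ near $x^*$, we have $\lambda(x)-\lambda^*=O(\|x-x^*\|)$, and $\epsilon(x)/\|x-x^*\|$ lies between two positive constants.*

*Proof.* The upper bounds follow from A3 and the nonsingularity of $M(x^*)$. Suppose that $\epsilon(x)=o(\|h\|)$ along a sequence of feasible points $x=x^*+h\to x^*$.

Let $J^+=\{j:\lambda_j^*>0\}$. The definition of $\epsilon$ gives $g_j(x)=o(\|h\|)$ for $j\in J^+$. By A2, the functions $g_j$, $j\in J$, are part of a $C^1$ coordinate system near $x^*$. Setting the coordinates indexed by $J^+$ to zero gives $x'\in X$ with $\|x'-x\|=o(\|h\|)$ and $\ell(x')=f(x')$. By A3, $\ell(x)-\ell(x')=o(\|h\|^2)$. Hence A4 and A5 yield
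$$\nabla\ell(x)^Th\ge(2c-o(1))\|h\|^2.$$

On the other hand,
$$\nabla\ell(x)^Th=\rho(x)^Th-\sum_{j\in I}(\lambda_j(x)-\lambda_j^*)\nabla g_j(x)^Th .$$
The first term is $o(\|h\|^2)$. So are the terms with $j\notin J$, because $|\lambda_j(x)|\le\epsilon(x)$ for these $j$. For $j\in J$, both $|\lambda_j(x)-\lambda_j^*|$ and $|g_j(x)|$ are $O(\|h\|)$, and one of them is at most $\epsilon(x)$. By (11), these terms are also $o(\|h\|^2)$. This is a contradiction. ∎

**Lemma 5.** *The whole sequence converges to $x^*$. For large $k$, $J_k=J$ and $p_k=p$.*

*Proof.* We have $f(x_k)\downarrow f^*$. Let A4 hold within distance $\delta$ of $x^*$. Choose $\delta'\le\delta/2$ so that $\|d(x)\|\le\delta/2$ at feasible points within $\delta'$ of $x^*$.

Suppose $k$ is large and $e_k\le\delta'$. The next step has length at most $\delta/2$, by (7) or by the choice of $\delta'$. So A4 applies to $x_{k+1}$ and gives $ce_{k+1}^2\le f(x_{k+1})-f^*\le c\delta'^2$. By induction this holds at all later indices, and $e_k\to0$.

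By Lemma 4, $g_j(x_k)=O(\epsilon_k)=o(\sqrt{\epsilon_k})$ for $j\in J$. The other constraint values stay away from zero. Thus $J_k=J$ eventually, and then $p_k=p$ by A2. ∎

From now on $k$ is large, so $e_k$ and $\epsilon_k$ have the same order. The function $r_k$ no longer depends on $k$, and equals

$$r(z)=\nabla\ell(z)+\sum_{j\in J}(\lambda_j(z)-\lambda_j^*)\nabla g_j(z)=O(\|z-x^*\|).\tag{12}$$

**Lemma 6.** *Let $\epsilon_k\le s_k\to0$ and $w_k-x^*=O(s_k)$. Then $z=\mathcal C_k(w_k)$ satisfies*
$$z-w_k=O(\|g_J(w_k)\|+\epsilon_k^3),\qquad g_J(z)=-\epsilon_k^3\mathbf 1+O(s_k^4).$$
*If $s_k=O(\epsilon_k)$, then $z\in X$ for large $k$. Whenever $z\in X$,*
$$r(z)^T(z-x^*)=2(f(z)-f^*)+\Delta(z)+O(s_k^3).\tag{13}$$

*Proof.* Consider one step $w^+=w-B_k^TG_k(w)$ with $w-x^*=O(s_k)$. Its length is $O(\|G_k(w)\|)=O(s_k)$. By A3, $\nabla g_j=\nabla g_j(x_k)+O(s_k)$ on $[w,w^+]$. The rows of $D(x_k)$ indexed by $J$ are $O(s_k)$. Hence (4) gives
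$$G_k(w^+)=O(s_k\|G_k(w)\|).$$
Three such steps prove the first two estimates.

If $s_k=O(\epsilon_k)$, then $g_J(z)<0$ for large $k$. The other constraints hold by continuity.

Finally, $g_J(z)=O(s_k^3)$, so $\ell(z)=f(z)+O(s_k^3)$. By (11), (12) and Lemma 4, $(r(z)-\nabla\ell(z))^T(z-x^*)=O(s_k^3)$. These two facts give (13). ∎

**Lemma 7.** *Suppose that $\hat x_k$ is produced for all large $k$ and that $\hat x_k-x^*=o(e_k)$. Then (7) holds for all large $k$, and*
$$e_{k+1}=O(\|\hat x_k-x^*\|+e_k^3).$$

*Proof.* Apply Lemma 6 with $s_k=\epsilon_k$. It shows that $\bar x_k\in X$, that $g_J(\bar x_k)=O(e_k^3)$, and that $\bar x_k-x^*=O(\|\hat x_k-x^*\|+e_k^3)$. By A3,
$$f(\bar x_k)-f^*=\ell(\bar x_k)-\ell(x^*)+O(e_k^3)=o(e_k^2).$$
Since $f(x_k)-f^*\ge ce_k^2$ and the two cubic terms in (7) are $O(e_k^3)$, the test is passed. ∎

It remains to show that Step 2 produces such points. We begin with version I.

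**Lemma 8.** *Under A6, version I produces $\hat x_k$ for all large $k$, and $\hat x_k-x^*=o(e_k)$.*

*Proof.* By Lemma 4 and (12), the sequences $v_k$ and $w_k:=(x_k-x^*)/\epsilon_k$ are bounded.

Fix $\eta>0$, and choose $K$ with $\epsilon_i<\eta$ for all $i\ge K$. The set $\{v_i:i\ge K\}$ is bounded, so it has a finite $\eta$-net consisting of its own elements. Let $K'$ be the largest index used in this net. Since $\epsilon_k\to0$ and every $\epsilon_i$ is positive, all indices in $[K,K']$ are admissible in Step 2 once $k$ is large. The minimum in Step 2 is then at most $2\eta$. As $\eta$ was arbitrary,
$$v_k-v_{i(k)}\to0,\qquad \epsilon_{i(k)}\to0.\tag{14}$$
The second relation forces $i(k)\to\infty$.

Let $\Pi$ be the orthogonal projector onto $T$, and put $\Theta(h)=(\Pi\Phi(h),A^Th)$. This map is continuous and positively homogeneous. It is also injective. Indeed, $\Theta(h)=\Theta(h')$ implies $h-h'\in T$ and $\Phi(h)-\Phi(h')\perp T$, so $h=h'$ by (9).

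For $j\in J$ we have $\Pi\nabla g_j(x_k)=O(e_k)$. Thus (12) and A6 give
$$\Pi r(x_k)=\Pi\Phi(x_k-x^*)+o(e_k).$$
Also, the $J$-components of $G_k(x_k)$ equal $A^T(x_k-x^*)+o(e_k)$. Dividing by $\epsilon_k$, we find that $\Theta(w_k)=Sv_k+o(1)$ for a fixed linear map $S$.

By (14) and $i(k)\to\infty$, it follows that $\Theta(w_k)-\Theta(w_{i(k)})\to0$. A continuous injection of a compact set has a uniformly continuous inverse, so $w_k-w_{i(k)}\to0$. Finally, (5) with $i=i(k)$ gives
$$\|\hat x_k-x^*\|=\frac{\epsilon_i\epsilon_k}{\epsilon_i-\epsilon_k}\|w_k-w_i\|\le2\epsilon_k\|w_k-w_i\|=o(e_k).\qquad∎$$

Lemmas 3, 5, 7 and 8 yield the first rate theorem.

**Theorem 2.** *Assume A1 and A2. Let version I generate an infinite sequence with a cluster point $x^*$ satisfying A3, A4 and A6. Then $x_k\to x^*$, Step 4 is used only finitely often, and*
$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|).$$
*If the gradients of the data are differentiable at $x^*$, in particular for $C^2$ data, A4 is the only local assumption needed.*

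For $C^2$ data the strong second-order sufficient condition implies A4. So Theorem 2 applies under the assumptions that [21] places on the problem.

The net in Lemma 8 may be large, and the theorem does not say how soon the fast phase begins. Version II spends more evaluations and gives an explicit estimate under weaker assumptions.

**Lemma 9.** *In version II, $\mu$ is eventually constant, and $\hat x_k$ is produced for all large $k$.*

*Proof.* Consider late iterations with $\mu^2\epsilon_k\le1$, and put $s=\mu\epsilon_k$. Then $\epsilon_k\le s\le\sqrt{\epsilon_k}\to0$. The constants below are independent of $k$ and $\mu$.

By Lemma 6, $z_0\in X$, $z_0-x^*=O(\epsilon_k)$ and $g_J(z_0)=O(\epsilon_k^3)$. Since $u_i\in T_k$, A3 gives $g_J(z_0+su_i)=O(s^2)$. A second application of Lemma 6 gives
$$z_i-x^*=su_i+O(\epsilon_k+s^2).$$
If test (b) is reached, then $z_i\in X$. From (12), (13), A4 and A5,
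$$s\,u_i^Tr(z_i)=r(z_i)^T(z_i-x^*)+O(s\epsilon_k+s^3)\ge(2c-o(1))s^2-O(s\epsilon_k).$$
Since $r(z_0)=O(\epsilon_k)$, there is a constant $C$ such that $u_i^Ty_i\ge(c\mu-C)\epsilon_k$ for large $k$. So $\mu$ is not doubled at a late iteration if $c\mu\ge C+2$. It is therefore eventually constant.

Consequently, for all large $k$ we have $\mu^2\epsilon_k\le1$ and $s=O(\epsilon_k)$. All $z_i$ are then feasible by Lemma 6. Test (b) does not fail, since a failure would double $\mu$. ∎

**Theorem 3.** *Assume A1 and A2. Let version II generate an infinite sequence with a cluster point $x^*$ satisfying A3–A5. Then $x_k\to x^*$. There is a constant $C$ such that, for all large $k$, iteration $k$ avoids Step 4, uses at most $p+2$ gradient evaluations, and satisfies*
$$e_{k+1}\le C\big(\omega(Ce_k)+e_k\big)e_k .$$
*Thus the convergence is Q-superlinear, and it is Q-quadratic if $\omega(t)=O(t)$.*

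*Proof.* By Lemmas 6 and 9, all $z_i$ lie within $C_1e_k$ of $x^*$ for some constant $C_1$. Put $\theta_k=\omega(C_1e_k)+e_k$. Subtracting (13) at $z_0$ from (13) at $z_i$ eliminates $f^*$ and gives
$$y_i^T(x^*-z_0)=r(z_i)^T(z_i-z_0)-2(f(z_i)-f(z_0))+O(\theta_ke_k^2).\tag{15}$$

The matrix $L=(y_i^Tu_j)$ is lower triangular. Its diagonal entries are at least $2\epsilon_k$, and all its entries are $O(e_k)$ by (12). Hence $\|L^{-1}\|=O(1/e_k)$. In particular, $u_1,\dots,u_p$ form a basis of $T_k$.

By (11), $\nabla g_j(x_k)^T(x^*-z_0)=O(e_k^2)$ for $j\in J$. So A2 allows us to write
$$x^*-z_0=\sum_j\alpha_j^*u_j+O(e_k^2).$$
Comparing (6) with (15), we get $L(\alpha-\alpha^*)=O(\theta_ke_k^2)$. Therefore $\hat x_k-x^*=O(\theta_ke_k)$. This also holds for $p=0$, when the sums are empty.

Lemma 7 now gives the estimate. Gradients are evaluated only at $x_k,z_0,\dots,z_p$. ∎

When the gradients are merely Lipschitz, the local assumptions hold generically. The argument is a Lipschitz version of that of Spingarn and Rockafellar [19].

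**Corollary 1.** *Let $\nabla f$ and all $\nabla g_j$ be locally Lipschitz. For almost every $(a,b)\in R^n\times R^m$, the following holds for the problem $\min\{f(x)-a^Tx:\ g(x)\le b\}$. If it satisfies A2, and an infinite sequence generated by either version has a local minimizer as a cluster point, then the sequence converges to that point Q-superlinearly.*

*Proof.* For $J\subseteq I$, consider the locally Lipschitz map
$$F_J(x,\lambda_J)=\Big(\nabla f(x)+\sum_{j\in J}\lambda_j\nabla g_j(x),\ g_J(x)\Big)$$
of $R^{n+|J|}$ into itself. Let $Z_J$ be the set where some gradient of the data is not differentiable, or some $\lambda_j$ is zero, or $F_J'$ is singular. The first two conditions define a null set, by Rademacher's theorem. Such a map sends null sets to null sets, and its critical values form a null set by the area formula [4]. So for almost every $(a,b)$ we have $(a,b_J)\notin F_J(Z_J)$ for all $J$.

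Fix such $(a,b)$, absorb it into $f$ and $g$, and let $x^*$ be the local minimizer. Then $\nabla\ell$ has a symmetric derivative $H$ at $x^*$, all active multipliers are positive, and $F_J'$ is nonsingular. As in Lemma 3(ii), minimality makes $H$ positive semidefinite on $T$. Nonsingularity of $F_J'$ then makes it positive definite on $T$.

For feasible $x=x^*+h$, (10) gives
$$f(x)-f^*=\tfrac12h^THh+\sum_{j\in J}\lambda_j^*|g_j(x)|+o(\|h\|^2).$$
If the left side were $o(\|h\|^2)$ along a sequence with $h\to0$, then $g_J(x)=O(\|h\|^2)$ along it. Any limit $u$ of $h/\|h\|$ would lie in $T$ and satisfy $u^THu\le0$, which is impossible. Hence A4 holds, and Lemma 3 and Theorems 2 and 3 apply. ∎

## 5. An Example and Worst-Case Problems

**Example.** For $x=(u,v,w)\in R^3$, let
$$f(x)=\tfrac12\|x\|^2+\tfrac12\max(u,0)^2+\tfrac18\int_0^v t^2\sin(1/t)\,dt,\qquad g_1(x)=u^2+v^2-w.$$
The derivative of $t^2\sin(1/t)$ is bounded by $3$, so $f$ is strongly convex with Lipschitz gradient. The only KKT point is $x^*=0$, where the constraint is active with multiplier zero. Assumptions A1–A6 hold, with $\Phi(h)=h+(\max(h_1,0),0,0)^T$. From every feasible start, both versions therefore stop at $x^*$ or converge to it Q-superlinearly.

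Here $\nabla\ell=\nabla f$ is not differentiable at $x^*$. It is not semismooth there either: along the $v$-axis, the left side of (2) is $\frac18|v\cos(1/v)|+O(v^2)$.

We now show that A5 cannot be omitted from Theorem 3, and that A6 cannot be replaced by A5 in Theorem 2. Unconstrained problems suffice for this. The proofs use the resisting-oracle technique of [14], and part (i) of Theorem 4 is its classical application.

Let $\mathcal F$ be the class of functions on $R^n$ whose gradient is $2$-Lipschitz and $\frac12$-strongly monotone. A *deterministic first-order method* evaluates $f$ and $\nabla f$ at points $\xi_0,\xi_1,\dots$, each determined by the previous answers. A method that stops is regarded as repeating its last point. With $x^*$ the minimizer of $f$, put
$$\delta_k=\min_{i\le k}\|\xi_i-x^*\|.$$
Let $\mathcal Q$ be the set of symmetric matrices with $\|Q-E\|\le\frac14$, and let $\gamma=(32n)^{-n}$.

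**Lemma 10.** *Let $b$ be a unit vector. Suppose a deterministic rule assigns vectors $s_1,\dots,s_n$ to each $Q\in\mathcal Q$, where $s_i$ depends only on $Qs_1,\dots,Qs_{i-1}$. Then there is $Q\in\mathcal Q$ with $\|Q^{-1}b-s_i\|\ge\gamma$ for all $i$.*

*Proof.* Put $\tau=1/(8n)$, $\gamma_i=(\tau/4)^i$ and $V_i=\mathrm{span}(s_1,\dots,s_i)$. Start from $Q=E$. We make at most $n$ changes of norm at most $2\tau$, so $Q$ stays in $\mathcal Q$ and the eigenvalues of $Q^{-1}$ stay in $[\frac45,\frac43]$.

Before step $i$, suppose that $w=Q^{-1}b$ satisfies $u^Tw\ge\gamma_{i-1}$ for some unit vector $u\perp V_{i-1}$. This holds for $i=1$ with $u=b$. Adding to $Q$ a matrix that vanishes on $V_{i-1}$ leaves $s_1,\dots,s_i$ unchanged. Write $w'$ for the value of $Q^{-1}b$ after such a change.

For $i<n$, take a unit vector $a\perp V_i$. If $|a^Tw|\ge\gamma_i$, keep $Q$. Otherwise add $\tau(au^T+ua^T)$. Then
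$$a^T(w-w')\ge\tau\big(\tfrac45\gamma_{i-1}-\tfrac43\gamma_i\big)\ge2\gamma_i,$$
so $|a^Tw'|\ge\gamma_i$. In both cases the hypothesis holds before step $i+1$, with $u=\pm a$.

For $i=n$, keep $Q$ if $\|w-s_n\|\ge\gamma_n$. Otherwise add $\tau uu^T$. Then $u^T(w-w')$ lies between $\frac45\tau u^Tw$ and $\frac43\tau u^Tw$, which gives $\|w'-s_n\|\ge\gamma_n$ and $u^Tw'\ge\gamma_n$. In both cases the final vector is at distance at least $\gamma_n=\gamma$ from $s_n$ and from $V_{n-1}$. ∎

**Theorem 4.** *Consider unconstrained minimization over the class $\mathcal F$.*

*(i) There is $\kappa>0$ such that, for every deterministic first-order method, some $f\in\mathcal F$ gives $\delta_k\ge\kappa^{k+1}/2$ for all $k$.*

*(ii) For every deterministic first-order method there is $f\in\mathcal F$ satisfying A5, and even (2) for $F=\nabla f$, such that all $\delta_k$ are positive and $\limsup_k\delta_{k+n}/\delta_k>0$.*

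*(iii) For every $f\in\mathcal F$ satisfying A5, version II either evaluates $f$ at $x^*$ or gives $\delta_{k+n+1}/\delta_k\to0$.*

*Proof.* (i) Fix a smooth function $\chi$ that equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$. Start with $f_0=\frac12\|x\|^2$ and $c_0=0$. Suppose that $f_k=\frac12\|x-c_k\|^2+\text{const}$ on the ball of radius $\kappa^k$ about $c_k$, and that $\xi_0,\dots,\xi_{k-1}$ are not in its interior. Let $\xi_k$ be the next point for $f_k$. Choose $b$ with $\|b\|=\kappa^{k+1}$ and $b^T(\xi_k-c_k)\le0$, and set
$$f_{k+1}(x)=f_k(x)-\chi\big((x-c_k)/\kappa^k\big)\,b^T(x-c_k),\qquad c_{k+1}=c_k+b.$$
The earlier answers are unchanged, and $\|\xi_k-c_{k+1}\|\ge\kappa^{k+1}$.

For $\kappa\le\frac14$, each ball lies in the concentric half of the preceding one, so the induction continues. The Hessian changes by $O(\kappa)$, on disjoint shells. For small $\kappa$ the limit function thus belongs to $\mathcal F$. Its minimizer is within $\kappa^{k+1}/2$ of $c_{k+1}$ for every $k$, which proves (i).

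(ii) We modify the function in stages. At the start of a stage, $f\in\mathcal F$ is smooth and coincides near its minimizer $z$ with a quadratic $q$ whose Hessian $Q$ lies in $\mathcal Q$. The points $\xi_0,\dots,\xi_K$ have been fixed and differ from $z$. Initially $K=0$ and $f=\frac12\|x-z\|^2$ with $z\ne\xi_0$.

If this $f$ has the required property, we are done. Otherwise, either some $\delta_k$ vanishes, or $\delta_k\to0$ and $\liminf\delta_k/\delta_{k-1}=0$. In both cases, for any small $\kappa>0$, we can find an arbitrarily small $R>0$ and an index $k>K$ such that
$$\delta_{k-1}\ge R,\qquad\|\xi_k-z\|\le\kappa R.$$
Take $R$ so small that $f=q$ on the ball of radius $R$ about $z$.

Fix a unit vector $b$ and a smooth function $\zeta$ with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$. Put $\eta=1/\log(1/\kappa)$. For $\tilde Q\in\mathcal Q$, define
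$$\tilde q(x)=q(z)-\kappa R\,b^T(x-\xi_k)+\tfrac12(x-\xi_k)^T\tilde Q(x-\xi_k),$$
$$\chi(x)=\zeta\big(\eta\log(R/\|x-z\|)\big),\qquad \tilde f=f+\chi\,(\tilde q-q),$$
with $\chi(z)=1$. Write $h=x-z$. Then $\tilde f=f$ for $\|h\|\ge R$, and $\tilde f=\tilde q$ for $\|h\|\le\sqrt\kappa R$.

On the shell between these radii, $\nabla\chi=O(\eta/\|h\|)$, $\nabla^2\chi=O(\eta/\|h\|^2)$ and $\kappa R\le\eta\|h\|$. Hence, with $Q_\chi=(1-\chi)Q+\chi\tilde Q$,
$$\nabla\tilde f=Q_\chi h+O(\eta\|h\|),\qquad\nabla^2\tilde f=Q_\chi+O(\eta),\tag{16}$$
where the constants do not depend on the stage. So $\tilde f\in\mathcal F$ for small $\kappa$, and its minimizer is $\tilde z=\xi_k+\kappa R\tilde Q^{-1}b$.

The points $\xi_0,\dots,\xi_k$ are the same for $\tilde f$ as for $f$. The value and gradient of $\tilde f$ at $x$ depend on $\tilde Q$ only through $\tilde Q(x-\xi_k)$. Lemma 10 therefore applies to $s_i=(\xi_{k+i}-\xi_k)/(\kappa R)$. It gives $\tilde Q$ such that
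$$\|\xi_i-\tilde z\|\ge\gamma\kappa R\quad(i\le k+n),\qquad\|\xi_k-\tilde z\|\le\tfrac43\kappa R.\tag{17}$$
For $i\le k$ the first inequality follows directly from $\delta_{k-1}\ge R$ and the formula for $\tilde z$.

Start the next stage with $\tilde f$, with $K=k+n$, and with parameters $\tilde\kappa\le\kappa/2$ and $\tilde R\le\gamma\kappa R/2$. If the process never ends, the balls are nested and shrink to a point $x^*$, and $\|x^*-z\|\le4\kappa R$ at every stage. The functions converge to some $f\in\mathcal F$ with minimizer $x^*$. This limit is smooth away from $x^*$ and gives the same answers at all the points fixed during the construction. Since $\|x^*-\tilde z\|\le\tilde R$, (17) shows that $\delta_{k+n}>0$ and $\delta_{k+n}/\delta_k\ge\gamma/4$ at every stage.

It remains to check (2). A point $x\ne x^*$ near $x^*$ lies in the ball of some stage but outside the next ball. If it lies in the shell, then (16) and $\|x^*-z\|\le4\sqrt\kappa\|h\|$ give
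$$\nabla f(x)-\nabla^2f(x)(x-x^*)=O(\eta\|x-x^*\|).$$
Otherwise the left side equals $\tilde Q(x^*-\tilde z)$, and $\|x^*-\tilde z\|\le4\tilde\kappa\tilde R\le4\tilde\kappa\|x-\tilde z\|$. Both $\eta$ and $\tilde\kappa$ tend to zero as $x\to x^*$. This proves (2), and A5 follows from Lemma 3(iv).

(iii) Suppose that $f$ is never evaluated at $x^*$. The iterates are bounded, so Theorems 1 and 3 apply. Without constraints, $\mathcal C_k$ is the identity and $z_0=x_k$. A late iteration therefore evaluates just the $n+1$ new points $z_1,\dots,z_n,x_{k+1}$.

Test (b) gives $\|\nabla f(z_i)\|\ge\epsilon_k=\|\nabla f(x_k)\|$, so $\|z_i-x^*\|\ge e_k/4$. For large $k$, the smallest error thus stays in $[e_k/4,e_k]$ from the evaluation at $x_k$ until that at $x_{k+1}$. It then falls to $e_{k+1}=o(e_k)$. ∎

For the class $\mathcal F$, the number of evaluations that a deterministic method needs to guarantee a superlinear reduction of the error is thus determined in three cases. It is one if the gradient is directionally differentiable at the solution, by Lemma 3(iii) and Theorem 2. It is exactly $n+1$ under A5 alone. With no further assumption, no finite number suffices.
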